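\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Average Delivery Time of the
Mital--G\"und\"uz--Ling Coded Caching Scheme with Successive Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mital, G\"und\"uz and Ling computed the average delivery time of a coded
caching scheme in which each of $K$ users connects, independently and
uniformly at random, to $\rho$ out of $P$ servers. Their theorem concerns
successive transmissions, a storage capacity of $1/\rho$ of the library per
server, and an integer caching parameter $t$. A short, self-contained proof
of this theorem is given. It rests on one probability: that a random server
is connected to no member of a random group of $t+1$ users. Conditioning on
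the server and the group gives the known closed form, while conditioning on
the server and the topology gives the original formula. Topologies are
neither enumerated nor sorted into types, and no binomial sum has to be
evaluated.
\end{abstract}

\section{Introduction}

In coded caching \cite{MN}, users fill their caches before their demands are
known, so that a single coded message can later serve several of them. In
femtocaching \cite{femto}, coded pieces of the files are spread over small
base stations (SBSs), so that a user needs to reach only some of them.
Mital, G\"und\"uz and Ling \cite{MGL18} combined the two ideas in a network
whose connections are drawn at random after the caches have been filled.
Their main result \cite[Theorem~3]{MGL18} is a formula for the average
delivery time when the SBSs, or servers, transmit one after another.

In this note we give a simpler proof of that formula, under the assumptions
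of \cite{MGL18}: connections are independent and uniform, each server stores
$1/\rho$ of the library, and the caching parameter $t$ is an integer. The
scheme has one potential message for each server and each group of $t+1$
users, and all these messages have the same length. It is therefore enough
to know the probability that one of them, picked at random, is not sent. We
compute this probability in two ways, each taking one step. The first gives
the closed form of \cite[Corollary~7]{MGL20}, and the second gives the
formula of \cite{MGL18}.

The closest earlier work is the journal version \cite{MGL20}, which contains
the simplest previous proof known to us. Whereas \cite{MGL18} sums the
delivery time over all topologies, \cite{MGL20} sorts the topologies into
types, computes the mean type, and then reaches the closed form through a
binomial sum. The distribution of the number of users in a group that are
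connected to a given server also appears there \cite[Eq.~(28)]{MGL20}, in an
asymptotic estimate for servers with redundant storage. Our first
computation is the probability that this number is zero; we observe that it
already determines the exact average when there is no redundancy. In related
work, the authors of \cite{BWC} organize delivery around the set of relays
adjacent to each group, and the authors of \cite{LT} count the messages that
a single server can omit when some users are inactive. Computing a mean
count from the probability of a single event is a textbook method
\cite{AS}. The scheme and both formulas are due to \cite{MGL18,MGL20}; only
the derivation is offered as new.

\noindent\textbf{\textit{Notations}}. We write $[n]=\{1,\ldots,n\}$ and
$[0:n]=\{0,\ldots,n\}$, and $\oplus$ is bitwise XOR. We set $\binom{n}{r}=0$
for $r>n$, and $0^0=1$. Results in \cite{MGL18,MGL20} are numbered as in the
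arXiv versions.

\section{System Model}

The library consists of files $W_1,\ldots,W_N$ of $F$ bits each. Servers
$\mathrm{S}_1,\ldots,\mathrm{S}_P$ can store $M_SF$ bits each, and users
$\mathrm{U}_1,\ldots,\mathrm{U}_K$ can cache $M_UF$ bits each. All memories
are filled first. Then $\mathrm{U}_k$ requests a file $W_{d_k}$ and connects
to the servers indexed by a set $\mathcal{Z}_k\subseteq[P]$ of size $\rho$,
where $1\le\rho\le P$. The demands and the \emph{topology}
$(\mathcal{Z}_1,\ldots,\mathcal{Z}_K)$ are then known to all nodes. Under
\emph{uniformly random association}, the sets $\mathcal{Z}_k$ are
independent and uniform over the $\rho$-element subsets of $[P]$.

Let $\mathcal{K}_p=\{k: p\in\mathcal{Z}_k\}$ index the users connected to
$\mathrm{S}_p$, and let $Q_p=|\mathcal{K}_p|$. Server $\mathrm{S}_p$
broadcasts $R_pF$ bits to these users without error, after which every user
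must be able to recover its file. With successive transmissions the
normalized delivery time is $T=\sum_{p=1}^P R_p$. The quantity of interest
is its worst case over the demands, averaged over the topology.

Throughout, $M_S=N/\rho$, and $t\triangleq KM_U/N$ is an integer in $[0:K]$.
We write $\alpha\triangleq\rho/P$.

\section{Coded Distributed Storage and Caching Scheme}

We recall the scheme of \cite{MGL18} and verify that it works.

\subsection{Server Storage Placement}

Split each file $W_j$ into $\binom{K}{t}$ equal segments
$W_{j,\mathcal{A}}$, indexed by the $t$-element sets
$\mathcal{A}\subseteq[K]$. Encode each segment with a $(P,\rho)$ maximum
distance separable code, known to all users. This produces pieces
$C^1_{j,\mathcal{A}},\ldots,C^P_{j,\mathcal{A}}$ of
$F/\big(\rho\binom{K}{t}\big)$ bits each, any $\rho$ of which determine the
segment. For instance, read the segment as the $\rho$ coefficients of a
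polynomial over a finite field of characteristic two, and evaluate it at $P$
distinct points. This is possible whenever $F$ is a sufficiently large
multiple of $\rho\binom{K}{t}$. Server $\mathrm{S}_p$ stores all the pieces
$C^p_{j,\mathcal{A}}$, which take $NF/\rho$ bits.

\subsection{User Cache Placement}

As in \cite{MN}, user $\mathrm{U}_k$ caches the segments $W_{j,\mathcal{A}}$
with $k\in\mathcal{A}$. These form a fraction $t/K=M_U/N$ of the library.

\subsection{Delivery Phase}

A \emph{slot} is a pair $(p,\mathcal{H})$ with $p\in[P]$,
$\mathcal{H}\subseteq[K]$ and $|\mathcal{H}|=t+1$. It is \emph{idle} if
$\mathcal{H}\cap\mathcal{K}_p=\emptyset$. Idle slots are skipped. For every
other slot, $\mathrm{S}_p$ sends
\begin{equation}\label{eq:message}
X_p(\mathcal{H})=\bigoplus_{i\in\mathcal{H}\cap\mathcal{K}_p}
C^p_{d_i,\mathcal{H}\setminus\{i\}} .
\end{equation}

Suppose that $\mathrm{U}_k$ lacks $W_{d_k,\mathcal{A}}$, and put
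$\mathcal{H}=\mathcal{A}\cup\{k\}$. Each of its $\rho$ servers sends
$X_p(\mathcal{H})$. The user can compute from its cache every term of
\eqref{eq:message} with $i\ne k$, because $k\in\mathcal{H}\setminus\{i\}$.
Cancelling these terms leaves $\rho$ pieces $C^p_{d_k,\mathcal{A}}$,
$p\in\mathcal{Z}_k$, which determine the missing segment. Thus all demands
are met in every topology.

Neither the set of idle slots nor the message length depends on the demands.
Hence $T$ is the same for all demands, and the average worst-case delivery
time is $\mathbb{E}[T]$.

\section{Successive SBS Transmissions}

There are $P\binom{K}{t+1}$ slots, and each takes time
$1/\big(\rho\binom{K}{t}\big)$ when it is used. Using all of them would take
time
\begin{equation}\label{eq:L}
L\triangleq\frac{P\binom{K}{t+1}}{\rho\binom{K}{t}}
=\frac{P}{\rho}\,\frac{K-t}{t+1}.
\end{equation}
In the following theorem, \eqref{eq:sum} is \cite[Theorem~3]{MGL18} and
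\eqref{eq:closed} is \cite[Corollary~7]{MGL20}.

\begin{theorem}\label{thm:main}
Let $M_S=N/\rho$ and $t\in[0:K]$. With successive transmissions and
uniformly random association, the average worst-case normalized delivery
time of the scheme is
\begin{align}
\mathbb{E}[T]
&=\frac{P}{\rho}\,\frac{K-t}{t+1}
-\frac{P}{\rho\binom{K}{t}}\sum_{q=0}^{K}w_q\binom{K-q}{t+1}
\label{eq:sum}\\
&=\frac{K-t}{t+1}\cdot\frac{1-(1-\alpha)^{t+1}}{\alpha},
\label{eq:closed}
\end{align}
where, for every $p\in[P]$,
\begin{equation}\label{eq:w}
w_q=\Pr(Q_p=q)=
\frac{\binom{K}{q}\binom{P-1}{\rho-1}^{q}\binom{P-1}{\rho}^{K-q}}
{\binom{P}{\rho}^{K}} .
\end{equation}
\end{theorem}

\begin{proof}
Each user connects to a given server with probability
$\binom{P-1}{\rho-1}/\binom{P}{\rho}=\alpha$ and misses it with probability
$\binom{P-1}{\rho}/\binom{P}{\rho}=1-\alpha$, independently of the other
users. So each $Q_p$ is binomial, which is \eqref{eq:w}. If $t=K$, there are
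no slots, and $T$, \eqref{eq:sum} and \eqref{eq:closed} all vanish.

Let $t<K$. Pick a slot $(J,\mathcal{H})$ uniformly at random, independently
of the topology, and let $\pi$ be the probability that it is idle. Since
$T/L$ is the fraction of slots that are not idle,
\begin{equation}\label{eq:key}
\mathbb{E}[T]=L\,(1-\pi).
\end{equation}

Given $J$ and $\mathcal{H}$, the slot is idle when all $t+1$ users in
$\mathcal{H}$ miss $\mathrm{S}_J$. Thus $\pi=(1-\alpha)^{t+1}$, and
\eqref{eq:key} is \eqref{eq:closed}.

Given $J$ and the topology, the slot is idle when $\mathcal{H}$ falls among
the $K-Q_J$ users that miss $\mathrm{S}_J$. Thus
$\pi=\mathbb{E}\big[\binom{K-Q_J}{t+1}\big]/\binom{K}{t+1}$, and
\eqref{eq:key} is \eqref{eq:sum}, because $\Pr(Q_J=q)=w_q$.
\end{proof}

\begin{remark}\label{rem:general}
Equation \eqref{eq:key} and the second expression for $\pi$ make no use of
the distribution of the topology. Hence \eqref{eq:sum} holds for every such
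distribution, with $w_q=\Pr(Q_J=q)=\frac1P\sum_{p}\Pr(Q_p=q)$. This includes
\cite[Theorem~6]{MGL20}, where the $Q_p$ have a common distribution, and the
formula for a fixed topology \cite[Eq.~(3)]{MGL18}.
\end{remark}

\section{Results and Discussions}

As an example, take $P=3$, $\rho=2$, $K=4$ and $t=1$. There are $18$ slots,
each of duration $1/8$ when used and each idle with probability $1/9$, so
$\mathbb{E}[T]=2$. Formula \eqref{eq:sum} gives the same value,
$\frac94-\frac38\cdot\frac{6+24+24}{81}=2$.

We now compare the proof with that of \cite{MGL20}. The argument there
derives the delivery time of a fixed topology, rewrites it in terms of the
numbers $g_q$ of servers having exactly $q$ users, and uses a lemma stating
that $\mathbb{E}[g_q]=Pw_q$ to obtain \eqref{eq:sum}. It then substitutes
the binomial distribution to obtain \eqref{eq:closed}. That last step is not
written out, and it amounts to the identity
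\begin{equation}\label{eq:identity}
\sum_{q=0}^K\binom{K}{q}\alpha^q(1-\alpha)^{K-q}
\frac{\binom{K-q}{t+1}}{\binom{K}{t+1}}=(1-\alpha)^{t+1}
\end{equation}
for $t<K$. The proof above needs neither the numbers $g_q$, nor the lemma,
nor \eqref{eq:identity}. Indeed, it proves \eqref{eq:identity}, since both
sides equal $\pi$.

The earlier proofs are already elementary, and for \eqref{eq:sum} alone the
saving is in bookkeeping: we still use their observation that $K-q$ users
contain $\binom{K-q}{t+1}$ groups. The larger saving is for
\eqref{eq:closed}, which now follows without \eqref{eq:sum} and without the
server loads $Q_p$. The proof also explains the shape of \eqref{eq:closed}.
The ratio of $\mathbb{E}[T]$ to the single-server time $\frac{K-t}{t+1}$ of
\cite{MN}, for $t<K$, is the mean number of servers that a group reaches,
namely $P\big(1-(1-\alpha)^{t+1}\big)$, divided by $\rho$.

\section{Conclusions}

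For successive transmissions, $M_S=N/\rho$ and integer $t$, the average
delivery time of the Mital--G\"und\"uz--Ling scheme is the total duration of
all slots multiplied by the probability that a random slot is used. Under
uniformly random association, the two natural ways of computing this
probability give the two known formulas. Simultaneous transmissions and
redundant server storage, which \cite{MGL18} discusses separately from its
theorem, are not treated here.

\begin{thebibliography}{9}

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{femto}
K.~Shanmugam, N.~Golrezaei, A.~G. Dimakis, A.~F. Molisch, and G.~Caire,
``FemtoCaching: Wireless content delivery through distributed caching
helpers,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, pp.~8402--8413,
2013.

\bibitem{MGL18}
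N.~Mital, D.~G\"und\"uz, and C.~Ling, ``Coded caching in a multi-server
system with random topology,'' in \emph{Proc. IEEE Wireless Commun. Netw.
Conf. (WCNC)}, 2018, arXiv:1712.00649.

\bibitem{MGL20}
N.~Mital, D.~G\"und\"uz, and C.~Ling, ``Coded caching in a multi-server
system with random topology,'' \emph{IEEE Trans. Commun.}, 2020,
arXiv:2003.05058.

\bibitem{BWC}
M.~Bayat, K.~Wan, and G.~Caire, ``Routing-based delivery in combination-type
networks with random topology,'' arXiv:1903.06082, 2019.

\bibitem{LT}
J.~Liao and O.~Tirkkonen, ``Fundamental rate-memory tradeoff for coded
caching in presence of user inactivity,'' arXiv:2109.14680, 2021.

\bibitem{AS}
N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th~ed. Wiley,
2016, ch.~2.

\end{thebibliography}

\end{document}
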